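# Ceilings on Bound Information in Linear and One-Dimensional Langevin Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Part of the information that a noisy system generates between two measurements, the bound information, goes on to shape its future. For Langevin equilibria it is known in the limit of rapid sampling. We ask how far that limit can be exceeded at a finite sampling interval, for two classes of system. (i) A stable, controllable, $n$-dimensional linear Langevin equation with a single noise source binds at most $n^2/2$ bits per sample at every sampling interval, and this is sharp. For arbitrary diffusion matrices the ceiling lies between $n^2/2$ and $\pi^2n^2/8$ bits. The sharp result rests on the inequality $|f(1)|\le n\|f\|_{L^2[0,1]}$ for sums of $n$ exponentials with exponents in the closed left half-plane, which replaces Erdélyi's constant $\pi n/2$ by the optimal one. (ii) For diffusion on the line in a smooth potential with normalizable Boltzmann weight, the limiting half bit is not a ceiling: we construct a potential that binds more than $0.52$ bit. Even so, at no horizon $N\ge2$ and no sampling interval does the averaged time-local predictive information exceed $\frac12\log_2N+0.89$ bits.

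## 1. Introduction

Suppose that we record the state of a noisy system once every $\tau$ seconds. Each record holds something that the earlier ones did not predict. The share of this surprise that matters for later records is the *bound information* [2].

Marzen and Crutchfield [1] calculated it for Langevin equilibria as $\tau\to0$. For gradient dynamics they found half a bit per coordinate, less a correction that favors flat potentials. For linear dynamics they found more when some coordinates receive no noise. They left finite $\tau$ aside, which raises three questions:

- *Can a linear system bind more when it is sampled slowly?* Not if it is stable, controllable and driven by one noise source. Its rapid-sampling value, $n^2/2$ bits in dimension $n$, is an exact ceiling.
- *Do further noise sources raise that ceiling?* By a factor of at most $\pi^2/4$.
- *Is a flat landscape still the best one?* No, even on the line. There, however, no smooth normalizable landscape gains more than a universal constant, at any prediction horizon.

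Several lines of earlier work bear on these answers. Abdallah and Plumbley [3] observed that, for discrete-time autoregressions, bound information is favored by repeated poles at zero frequency. Barilari and Paoli [4] give the small-time expansion of the linear propagator for every controllable noise structure.

At finite times the linear problem becomes a question about the endpoint value of an exponential sum. Kós [5] bounded that value by a constant of order $n$ times the $L^2$ norm. Erdélyi [6] obtained the constant $\pi n/2$ for imaginary exponents, the best earlier value known to us. We prove that the optimal constant is $n$.

For nonlinear dynamics, estimates of mutual information typically require convexity of the potential or a functional inequality; see [7]. Shkolnikov [8] treats entropy increments of general reversible finite chains. Sharp increments for sums of independent log-concave variables appear in [9]. Our bound on the line requires neither convexity nor independent increments.

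Section 2 fixes notation. Section 3 states the results, which Table 1 collects. Section 4 applies them to a harmonic chain and to a corrugated potential. The longer proofs are in the appendices. Appendices A and B prove the sharp inequality, Appendix C handles several noise sources, and Appendices D and E treat diffusion on the line.

## 2. Background

Let $X_t$ be a stationary Markov process with transition density $p_t(x,y)$, observed in full. Logarithms are natural, so one bit is $\log2$. For an integer $N\ge2$, define:

$$
I_N(\tau)=I[X_{N\tau};X_{(N-1)\tau}\,|\,X_0]
=\mathbb E\log\frac{p_\tau(X_{(N-1)\tau},X_{N\tau})}{p_{N\tau}(X_0,X_{N\tau})}. \tag{1}
$$

When the entropies are finite, this equals $H[X_{N\tau}|X_0]-H[X_\tau|X_0]$. It is the *averaged time-local predictive information* of [1, App. E]. The case $N=2$ is the bound information per sample [1, App. A]:

$$
I_2(\tau)=\tau b_\mu(\tau).
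$$

In this notation, Ref. [1] finds $I_N\to\frac n2\log N$ as $\tau\to0$ for gradient dynamics in $\mathbb R^n$ with invertible diffusion matrix. For linear dynamics in which $m$ of the $n$ coordinates are noiseless and are driven directly by the others, it finds $I_2\to\frac{n+2m}{2}\log2$.

## 3. Bound Information at Finite Sampling Intervals

### 3.1. Linear Langevin Dynamics

Consider, for $x\in\mathbb R^n$:

$$
\frac{dx}{dt}=Bx+\eta(t),\qquad \langle\eta(t)\eta(t')^\top\rangle=D\,\delta(t-t').
$$

The rank $k$ of $D$ counts the noise sources. The system is *stable* if every eigenvalue of $B$ has negative real part. Its propagator is Gaussian with covariance:

$$
C(t)=\int_0^te^{sB}De^{sB^\top}ds .
$$

The system is *controllable* if $C(t)$ is invertible for $t>0$, which says that the propagator has a density. In that case:

$$
I_N(\tau)=\frac12\log\frac{\det C(N\tau)}{\det C(\tau)}=\frac12\int_\tau^{N\tau}\operatorname{tr}\big(C(t)^{-1}C'(t)\big)\,dt. \tag{2}
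$$

**Theorem 1.** *For every stable, controllable linear system of dimension $n$ with $k$ noise sources, every $\tau>0$ and every $N\ge2$:*

$$
I_N(\tau)\le\min\Big\{k,\frac{\pi^2}{4}\Big\}\,\frac{n^2}{2}\log N. \tag{3}
$$

*Every such system with $k=1$ satisfies:*

$$
\sup_{\tau>0}I_N(\tau)=\lim_{\tau\to0}I_N(\tau)=\frac{n^2}{2}\log N. \tag{4}
$$

*For each $1\le k\le n$ and each fixed $\tau$, the supremum of $I_N(\tau)$ over such systems is at least $\frac{n^2}2\log N$.*

The main step is the following inequality, proved in Appendices A and B.

**Theorem 2.** *Let $\lambda_1,\dots,\lambda_n$ be complex numbers with $\operatorname{Re}\lambda_j\le0$, repetitions allowed. Every solution of $\prod_j(\frac{d}{dt}-\lambda_j)f=0$ satisfies:*

$$
|f(1)|^2\le n^2\int_0^1|f(t)|^2dt .
$$

*The constant $n^2$ is optimal.*

Let's deduce Theorem 1. Write $D=\sigma\sigma^\top$ with $\sigma\in\mathbb R^{n\times k}$, and put $f_v(s)=\sigma^\top e^{sB^\top}v$ for $v\in\mathbb C^n$. Then:

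$$
v^*C(t)v=\int_0^t|f_v|^2ds,\qquad v^*C'(t)v=|f_v(t)|^2. \tag{5}
$$

By the Cayley–Hamilton theorem, Theorem 2 applies to each coordinate of $s\mapsto f_v(ts)$. Hence $tC'(t)\preceq n^2C(t)$. Since $C'(t)$ has rank $k$, the trace in Eqn. (2) is at most $kn^2/t$. Appendix C shows that it is also at most $\pi^2n^2/(4t)$. Integrating gives Eqn. (3).

If $k=1$, controllability makes $\sigma,B\sigma,\dots,B^{n-1}\sigma$ a basis. In that basis, for $0\le i,j<n$:

$$
C_{ij}(t)=\frac{t^{i+j+1}}{i!\,j!\,(i+j+1)}\,(1+O(t)).
$$

The Hilbert matrix is positive definite, so $\det C(t)=c\,t^{n^2}(1+O(t))$ with $c>0$. This gives Eqn. (4).

For the last claim, start from a single-source system. Replacing $B$ by $\epsilon B$ has the same effect on Eqn. (2) as replacing $\tau$ by $\epsilon\tau$. Eqn. (2) is also continuous in $D$, so we may then add $k-1$ arbitrarily weak sources. ∎

The last step shows that the rapid-sampling value need not be a ceiling when there are several sources. With invertible $D$ that value is $n/2$ bits, yet nearly $n^2/2$ bits can be bound at finite $\tau$.

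### 3.2. Nonlinear Langevin Dynamics on the Line

Now let $x\in\mathbb R$ obey:

$$
\frac{dx}{dt}=-DU'(x)+\eta(t),\qquad\langle\eta(t)\eta(t')\rangle=D\,\delta(t-t'), \tag{6}
$$

with $D>0$ and stationary density $\rho\propto e^{-2U}$.

**Theorem 3.** *If $U$ is smooth and $e^{-2U}$ is integrable, then for every $\tau>0$ and $N\ge2$:*

$$
I_N(\tau)\le\frac12\log N+\frac12\log\frac{8\pi}{e^2}. \tag{7}
$$

*The coefficient of $\log N$ cannot be lowered. The additive term, which is below $0.89$ bit, cannot be removed: for every $\tau$ and $D$, some analytic potential of this kind has $I_2(\tau)>0.52\log2$.*

Appendix D proves Eqn. (7). Quadratic potentials show that the coefficient is optimal, by Eqn. (4) with $n=1$. Section 4.2 supplies the example.

Taking $N=2^K$ and using the chain rule, Eqn. (7) says that the bound informations at the intervals $\tau,2\tau,\dots,2^{K-1}\tau$ total less than $K/2+0.89$ bits. So the half-bit bound of [1] can fail at a single time scale, while the net excess over any run of consecutive octaves stays bounded.

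| Class | Limit as $\tau\to0$ | Supremum over $\tau$ and over the class |
|---|---|---|
| Linear, one noise source | $n^2/2$ | exactly $n^2/2$ |
| Linear, invertible $D$ | $n/2$ | between $n^2/2$ and $\pi^2n^2/8$ |
| Potential on the line | $1/2$, as found in [1] | between $0.52$ and $1.39$ |

**Table 1.** Bound information per sample, in bits, under the hypotheses of Theorems 1 and 3.

## 4. Examples

### 4.1. A Harmonic Chain with One End in a Heat Bath

Take $M$ unit masses, only the first of which feels friction $\gamma>0$ and thermal noise:

$$
\dot x_i=v_i,\qquad \dot v_i=-\sum_jK_{ij}x_j+\delta_{i1}\big(-\gamma v_1+\eta(t)\big).
$$

Here $K$ is positive definite and tridiagonal, with nonzero off-diagonal entries. Repeated application of the drift matrix to the direction $v_1$ reaches $x_1,v_2,x_2,\dots$ in turn, so the system is controllable. It is stable because friction dissipates energy unless $v_1\equiv0$, and no eigenvector of $K$ has a vanishing first entry.

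Theorem 1 with $n=2M$ gives:

$$
\sup_{\tau>0}\ \tau b_\mu(\tau)=2M^2\log2 .
$$

No tuning of the springs, the friction or the sampling interval does better, whatever resonances it creates. The ceiling is quadratic in the number of particles, whereas the value found in [1] for overdamped particles is linear in it.

### 4.2. A Corrugated Potential

Consider a long row of equal wells separated by high barriers. The particle hops between wells like a continuous-time simple random walk. When the mean number of hops is $a$, the walk's displacement has the law:

$$
P_a(j)=e^{-a}\sum_{l\ge0}\frac{(a/2)^{2l+|j|}}{l!\,(l+|j|)!},\qquad j\in\mathbb Z .
$$

Let $H(a)$ be its entropy. Appendix E constructs analytic potentials for which $I_2(\tau)$ is arbitrarily close to $H(1)-H(1/2)$. To five decimals, the terms $-P_a(j)\log P_a(j)$ are:

| $j$ | $0$ | $\pm1$ | $\pm2$ | $\pm3$ | $\pm4$ | $\pm5$ |
|---|---|---|---|---|---|---|
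| $a=1/2$ | 0.28282 | 0.29019 | 0.07634 | 0.01032 | 0.00092 | 0.00006 |
| $a=1$ | 0.35588 | 0.32655 | 0.14966 | 0.03922 | 0.00695 | 0.00092 |

All omitted terms are positive. For $a=1/2$ they total less than $2\times10^{-5}$, since $P_{1/2}(j)\le4^{-|j|}/|j|!$. Therefore:

$$
H(1)-H(1/2)>1.4024-1.0386=0.3638>0.52\log2 .
$$

A suitably corrugated landscape thus binds more than a flat one.

## 5. Conclusions

The rapid-sampling values of bound information extend to finite intervals in different ways for the two classes. For stable, controllable linear dynamics with one noise source, the limit is the exact supremum. For gradient dynamics on the line it can be exceeded, but only by an additive constant that depends on neither the potential nor the horizon.

The second fact bears on the adaptive agents discussed in [1]. An agent that reshapes a one-dimensional landscape to maximize its stationary averaged predictive information can do better than flattening it. It cannot gain a full bit by doing so.

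Two constants remain undetermined. We do not know whether the factor $\min\{k,\pi^2/4\}$ in Eqn. (3) can be replaced by $1$ when $k\ge2$. Nor do we know the least additive constant in Eqn. (7), which our results place between $0.02$ and $0.89$ bit.

## Appendix A. An Inequality for Real-Rooted Polynomials

We use Walsh's convolution theorem [10]; see also [11]. It states that if $\sum_j\binom djA_js^{d-j}$ and $\sum_j\binom djB_js^{d-j}$ have degree $d$ and only real zeros, then so does:

$$
\sum_{m=0}^d\binom dm\Big(\sum_{j=0}^m\binom mjA_jB_{m-j}\Big)s^{d-m}.
$$

**Lemma 1.** *Let $q$ be a real polynomial of degree $n\ge1$ with only real zeros. Let $u:\mathbb R\to\mathbb C$ be smooth, with $u^{(j)}(\xi)=O(|\xi|^{-j-1})$ at infinity for every $j\geq0$. Then:*

$$
\int_{\mathbb R}|q\,u^{(n)}|^2d\xi\le\int_{\mathbb R}|(qu)^{(n)}|^2d\xi .
$$

*Proof.* Treating real and imaginary parts separately, we may take $u$ real. We first write the right side as a weighted sum of squares, and then show that the weights are nonnegative.

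*Step 1: the sum of squares.* On homogeneous polynomials of degree $2n$ in $a,b,\alpha,\beta$, define a linear functional by:

$$
\Lambda(a^ib^j\alpha^l\beta^m)=\int q^{(i)}q^{(j)}u^{(l)}u^{(m)}d\xi .
$$

Each integrand is $O(\xi^{-2})$. The analogous products of total order $2n-1$ vanish at infinity. So $\Lambda$ annihilates multiples of $a+b+\alpha+\beta$, which correspond to total derivatives.

By Leibniz's rule, $\int((qu)^{(n)})^2=\Lambda(T)$, where:

$$
T=\tfrac12\big[(a+\alpha)^n(b+\beta)^n+(a+\beta)^n(b+\alpha)^n\big].
$$

Put $x=a+\alpha$ and $y=a+\beta$. On the hyperplane $a+b+\alpha+\beta=0$ we have $T=\frac{(-1)^n}2(x^{2n}+y^{2n})$ and:

$$
(1-xz)(1-yz)=(1-az)(1+bz)+\alpha\beta z^2 .
$$

Take logarithms, expand the right side in powers of $\alpha\beta$, and compare coefficients of $z^{2n}$. On the hyperplane this gives:

$$
T=\frac{(-1)^n}{2}(a^{2n}+b^{2n})+\sum_{r=1}^n(-1)^{n-r}\frac nr(\alpha\beta)^r\,[z^{2(n-r)}]\,(1-az)^{-r}(1+bz)^{-r},
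$$

where $[z^j]$ extracts a coefficient. The first term contributes nothing to $\Lambda(T)$, because $q^{(2n)}=0$. Writing $l=n-r$, we obtain:

$$
\int((qu)^{(n)})^2d\xi=\sum_{l=0}^{n-1}\int W_l\,(u^{(n-l)})^2d\xi,
$$

$$
W_l=(-1)^l\frac nr\sum_{j=0}^{2l}(-1)^j\binom{r+j-1}{j}\binom{r+2l-j-1}{2l-j}q^{(j)}q^{(2l-j)} .
$$

Since $W_0=q^2$, it remains to show that $W_l\ge0$ for $1\le l<n$.

*Step 2: the signs.* For $l=1$ this is Laguerre's inequality $(n-1)q'^2\ge nqq''$. Higher inequalities of this kind were studied by Foster and Krasikov [12]. We derive the ones needed here from Walsh's theorem.

By continuity, it suffices to treat $\xi$ with $q(\xi)\ne0$. Put $L=r+2l-1=n+l-1$, and let $c_j=(L-j)!\,q^{(j)}(\xi)$ for $0\le j\le2l$. Then $W_l(\xi)$ is a positive multiple of $(-1)^le_{2l}$, where:

$$
e_m=\sum_{j=0}^m(-1)^j\binom mjc_jc_{m-j}.
$$

Because $L\ge n$, the function $s^Lq(\xi+1/s)$ is a polynomial in $s$ of degree $L$ with only real zeros. Its derivative of order $r-1$ is:

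$$
\frac1{(2l)!}\sum_{j=0}^{2l}\binom{2l}jc_js^{2l-j},
$$

which has only real zeros by Rolle's theorem. Apply Walsh's theorem to this polynomial and its reflection under $s\mapsto-s$. It follows that $\sum_m\binom{2l}me_ms^{2l-m}$ has only real zeros.

For odd $m$, the substitution $j\mapsto m-j$ shows that $e_m=0$. The last polynomial is therefore even, and equals $c_0^2\prod_{i=1}^l(s^2-s_i^2)$ with real $s_i$. Its constant term gives $(-1)^le_{2l}\ge0$. ∎

## Appendix B. The Endpoint Value of an Exponential Sum

We prove Theorem 2 by exhibiting a function $g$ with:

$$
f(1)=\int_0^1f(1-t)g(t)\,dt\qquad\text{and}\qquad\|g\|\le n . \tag{8}
$$

All norms here are in $L^2[0,1]$. The Cauchy–Schwarz inequality then gives the theorem's bound.

Write $\partial=d/dt$, $p(\zeta)=\prod_j(\zeta-\lambda_j)$ and $w(t)=(1-t)^n$. Let $*$ denote convolution on $[0,\infty)$. Define:

$$
E_j=\sum_{i_1<\dots<i_j}e^{\lambda_{i_1}t}*\cdots*e^{\lambda_{i_j}t},\qquad g=-\sum_{j=1}^nw^{(j)}E_j .
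$$

Note that $E_1(0)=n$, that $E_j(0)=0$ for $j\ge2$, and that $w'(0)=-n$.

*Step 1: $g$ reproduces the endpoint value.* Let $h\ge0$ be smooth and compactly supported in $(0,\epsilon)$, with integral one. Let $y$ be the solution of $p(\partial)y=h$ that vanishes near $0$. Then $p^{(j)}(\partial)y/j!=E_j*h$, and Leibniz's rule gives:

$$
p(\partial)(wy)=wh-g_h,\qquad g_h=-\sum_{j=1}^nw^{(j)}\,(E_j*h). \tag{9}
$$

The function $wy$ and its first $n-1$ derivatives vanish at $0$ and at $1$. Also $p(-\partial)[f(1-t)]=0$. Integration by parts therefore yields:

$$
\int_0^1f(1-t)\,(wh-g_h)\,dt=0 .
$$

As $\epsilon\to0$, $g_h\to g$ pointwise and boundedly on $(0,1]$. This proves the identity in Eqn. (8).

*Step 2: the norm for imaginary exponents.* Suppose every $\lambda_j$ is imaginary. Then $p(i\xi)=i^nq(\xi)$, where $q$ is real and has only real zeros. Put $Y(x)=y(1+x)$ on $[-1,0]$ and $Y=0$ elsewhere, and let $u$ be the Fourier transform of $Y$.

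The only singularity of $Y$ is at $0$, where $x^jY$ vanishes to order $j$. Integrating by parts $j+1$ times gives $u^{(j)}(\xi)=O(|\xi|^{-j-1})$.

Neither of the distributions $p(\partial)(x^nY)$ and $x^np(\partial)Y$ has a singular part at $0$. For the first, this is because $x^nY$ vanishes to order $n$. For the second, it is because $x^n\delta^{(j)}=0$ when $j<n$. Their Fourier transforms have moduli $|qu^{(n)}|$ and $|(qu)^{(n)}|$, respectively. Lemma 1 and Plancherel's theorem now give:

$$
\|p(\partial)(wy)\|\le\|w\,p(\partial)y\| .
$$

By Eqn. (9), this says $\|wh-g_h\|\le\|wh\|$, that is:

$$
\|g_h\|^2\le2\operatorname{Re}\int_0^\epsilon wh\,g_h\,dt .
$$

On $(0,\epsilon)$ we have $w(t)g_h(t)=(n^2+O(\epsilon))\int_0^th$. Moreover, $2\int_0^\epsilon h(t)\int_0^th(s)\,ds\,dt=1$. Letting $\epsilon\to0$ gives $\|g\|^2\le n^2$.

*Step 3: the norm for general exponents.* Each $E_j(t)$ is entire in $(\lambda_1,\dots,\lambda_n)$. When all $\operatorname{Re}\lambda_i\le0$, it satisfies $|E_j(t)|\le\binom nj$ on $[0,1]$. So, for fixed $\phi\in L^2[0,1]$, the integral $\int_0^1g\phi\,dt$ is an entire function of the exponents that is bounded on the product of closed left half-planes.

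By Step 2, its modulus is at most $n\|\phi\|$ on the product of the imaginary axes. The Phragmén–Lindelöf principle, applied to one variable at a time, extends this bound to the half-planes. Hence $\|g\|\le n$, which completes Eqn. (8).

*Step 4: optimality.* Take all $\lambda_j=0$ and $f(t)=\sum_{j<n}(2j+1)\mathcal P_j(2t-1)$, where $\mathcal P_j$ is the Legendre polynomial. Then $f(1)=n^2$ and $\|f\|^2=n^2$, so equality holds. ∎

## Appendix C. Several Noise Sources

We show that $\operatorname{tr}(C(t)^{-1}C'(t))\le\pi^2n^2/(4t)$ for any number of sources. The argument is a matrix version of the product construction, going back to Halász, that underlies the scalar estimates in [5,6]. The matrix factors are modeled on Blaschke–Potapov factors.

We use one result of Lachance, Saff and Varga [13]. For each $m\ge1$ there is a polynomial $Q$ of degree at most $m$ with:

$$
Q(0)=1,\qquad Q(1)=0,\qquad\max_{|z|\le1}|Q(z)|=\mu:=\sec^{m+1}\frac{\pi}{2(m+1)} .
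$$

Rescale time so that $t=1$. Let $V$ be the $n$-dimensional space of the functions $f_v$ in Eqn. (5). Let $F(s)$ be a $k\times n$ matrix whose columns form an orthonormal basis of $V$ in $L^2([0,1];\mathbb C^k)$. By Eqn. (5), the trace to be bounded is the squared Frobenius norm $\|F(1)\|_{\rm F}^2$.

Put $\theta=1/(nm)$, and let $S$ be the delay $Sf(s)=f(s-\theta)$. Since $V$ is invariant under differentiation, it contains a function $e^{\lambda s}\nu$ with $|\nu|=1$ and $\operatorname{Re}\lambda\le0$. Define:

$$
R_1(z)=\mathbb 1+\big(Q(e^{\lambda\theta}z)-1\big)\nu\nu^* .
$$

The operator $R_1(S)$ commutes with differentiation and annihilates $e^{\lambda s}\nu$. It therefore maps $V$ onto an invariant space of smaller dimension, whose exponents are among those of $V$.

Repeat this step, padding with identity factors if necessary. We obtain $R=R_n\cdots R_1=\mathbb 1+\sum_{l=1}^{nm}A_lz^l$ such that $R(S)$ annihilates $V$.

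For $|z|=1$, each factor has operator norm at most $\mu$. For any matrix $Z$ it also satisfies:

$$
\|R_j(z)Z\|_{\rm F}^2\le\|Z\|_{\rm F}^2+(\mu^2-1)\|Z\|_{\rm op}^2 .
$$

Telescoping gives $\|R(z)\|_{\rm F}^2\le k+\mu^{2n}-1$. By Parseval's identity, $\sum_l\|A_l\|_{\rm F}^2\le\mu^{2n}-1$. Since $F(1)=-\sum_lA_lF(1-l\theta)$, we conclude that:

$$
\|F(1)\|_{\rm F}^2\le nm\,(\mu^{2n}-1)\,\Big\|\theta\sum_{l=1}^{nm}F(1-l\theta)^*F(1-l\theta)\Big\|_{\rm op}.
$$

As $m\to\infty$, the Riemann sum tends to the identity matrix and $nm(\mu^{2n}-1)\to\pi^2n^2/4$. ∎

## Appendix D. A Universal Bound on the Line

Under the hypotheses of Theorem 3, the diffusion in Eqn. (6) does not explode, is reversible, and has a positive continuous transition density. The Karlin–McGregor theorem [14] states that, for $x<x'$ and $y<y'$:

$$
p_t(x,y)\,p_t(x',y')\ge p_t(x,y')\,p_t(x',y). \tag{10}
$$

We measure distance in a coordinate $s$ that stretches the places which the particle rarely crosses:

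$$
G(y,z)=\Pr(X_{-\tau}<y,\ X_\tau>z),\qquad\Phi(y)=G(y,y),\qquad s(y)=\int_0^y\frac{\rho}{\Phi}.
$$

By Scheffé's lemma, $G$ is continuously differentiable. In the coordinate $s$, one step cannot have small entropy, and two steps cannot have large variance.

**Lemma 2.** $\ \mathbb E\log\big[p_\tau(X_0,X_\tau)/s'(X_\tau)\big]\le-\tfrac32$.

*Proof.* Write $p=p_\tau(x,y)$, $\alpha=\int_{-\infty}^yp_\tau(x,z)\,dz$ and $m=\min(\alpha,1-\alpha)$. Put $K=\alpha(1-\alpha)/p$. (The same ratio is used for a single log-concave density in [9].) Below, these functions are evaluated at $(X_0,X_\tau)$ inside expectations.

Given $X_0$, the variables $X_{-\tau}$ and $X_\tau$ are independent and identically distributed. Therefore:

$$
\Phi(y)=\int\rho(x)\,\alpha(1-\alpha)\,dx=\rho(y)\,\mathbb E[K\,|\,X_\tau=y].
$$

Fix $y$, and let tildes refer to a second starting point $\tilde x$. By Eqn. (10), the ratio of the two transition densities is monotone. So $\tilde p/p$ lies between $\tilde\alpha/\alpha$ and $(1-\tilde\alpha)/(1-\alpha)$, and in particular $m/p\le(1-\tilde m)/\tilde p$.

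Thus $c(y)=\sup_xm/p$ satisfies $m/p\le c\le(1-m)/p$ for every $x$. Setting $Z=2K/c$, we get:

$$
2m\le Z\le2-2m,\qquad\frac{p}{s'}=\alpha(1-\alpha)\,\frac{\mathbb E[Z\,|\,X_\tau]}{Z}.
$$

Both $\alpha$ and $2m$ are uniform on $(0,1)$. Hence the logarithms of all these factors are integrable, and $\mathbb E\log[\alpha(1-\alpha)]=-2$.

The function $\psi(z)=z-1-\log z$ is convex, and $\psi(2-z)\le\psi(z)$ for $0<z\le1$. It follows that:

$$
\mathbb E\log\frac{\mathbb E[Z\,|\,X_\tau]}{Z}\le\mathbb E\,\psi(Z)\le\mathbb E\,\psi(2m)=\int_0^1\psi(z)\,dz=\frac12 .\qquad∎
$$

**Lemma 3.** $\ \mathbb E\big(s(X_{N\tau})-s(X_0)\big)^2\le4N$ *for $N\ge2$.*

*Proof.* We begin with $N=2$. Fix $y\le z$. Integrating Eqn. (10) over ordered rectangles shows that $G(y,z')/G(z,z')$ is nonincreasing in $z'$. With subscripts denoting partial derivatives, this gives:

$$
\frac{G_2(y,z)}{G(y,z)}\le\frac{G_2(z,z)}{\Phi(z)} .
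$$

On the diagonal, $G_1+G_2=\Phi'$. The joint density of $(X_{-\tau},X_\tau)$ is symmetric, so also $G_1-G_2=\rho$ there. The right side above is therefore $\frac12(\log\Phi)'(z)-\frac12s'(z)$. Integrating in $z$ from $y$ gives:

$$
G(y,z)\le\sqrt{\Phi(y)\Phi(z)}\;e^{-(s(z)-s(y))/2}.
$$

Using symmetry once more, together with $\int\Phi\,ds=\int\rho=1$:

$$
\begin{aligned}
\mathbb E\big(s(X_\tau)-s(X_{-\tau})\big)^2&=4\iint_{y<z}G(y,z)\,ds(y)\,ds(z)\\
&\le2\iint_{y<z}\big(\Phi(y)+\Phi(z)\big)e^{-(s(z)-s(y))/2}ds(y)\,ds(z)\le8 .
\end{aligned}
$$

For larger $N$ we use the spectral argument behind Ball's Markov type inequality [15]. For bounded $\phi$, reversibility gives $\mathbb E(\phi(X_t)-\phi(X_0))^2=\int(1-e^{-\gamma t})\,d\nu(\gamma)$, with $\nu$ a positive measure on $[0,\infty)$. Divided by $t$, this is nonincreasing in $t$. Apply this to truncations of $s$, compare $t=N\tau$ with $t=2\tau$, and use monotone convergence. ∎

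To prove Eqn. (7), introduce the trial propagator:

$$
\hat p(x,y)=\frac{s'(y)}{\sqrt{8\pi N}}\,e^{-(s(y)-s(x))^2/(8N)} .
$$

It satisfies $\int\hat p(x,y)\,dy\le1$. By Gibbs' inequality, replacing $p_{N\tau}$ with $\hat p$ in Eqn. (1) can only increase the expectation. Lemmas 2 and 3 then give:

$$
I_N(\tau)\le-\frac32+\frac12\log(8\pi N)+\frac12=\frac12\log\frac{8\pi N}{e^2}.\qquad∎
$$

## Appendix E. A Random Walk as a Limit of Langevin Equilibria

Here we construct the potentials used in Section 4.2. Rescaling $x$, we may take $D=1$. Fix a number of wells $m\ge2$. For $u\in(0,1)$, put $v=u(1-u)$ and:

$$
r_\epsilon(u)=4m\tau\sum_{j=1}^{m-1}\frac{\epsilon/\pi}{(u-j/m)^2+\epsilon^2}+\frac{\epsilon}{v^2\log^2v}.
$$

The map $x(u)=\int_{1/2}^u\sqrt{r_\epsilon/2}$ is an analytic diffeomorphism onto $\mathbb R$. Define the analytic potential $U(x(u))=\frac14\log(r_\epsilon(u)/2)$. Then $e^{-2U}dx=du$. In the coordinate $u$, the stationary law is uniform and the Dirichlet form is $\int f'^2/r_\epsilon\,du$.

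Let $\chi_u=\mathbf 1_{(u,1)}-(1-u)$, so that $\|\chi_u\|^2=v$ in $L^2(0,1)$. For $\phi$ of mean zero, $\langle f,\phi\rangle=\int f'(u)\langle\chi_u,\phi\rangle\,du$. Maximizing $2\langle f,\phi\rangle-\int f'^2/r_\epsilon$ over $f$ identifies the inverse of minus the generator, on mean-zero functions, as:

$$
\Gamma_\epsilon=\int_0^1\chi_u\otimes\chi_u\;r_\epsilon(u)\,du .
$$

The transition operator is therefore $\Pi+\varphi_t(\Gamma_\epsilon)$. Here $\Pi$ projects onto constants, $\varphi_t(\gamma)=e^{-t/\gamma}$ for $\gamma>0$, and $\varphi_t(0)=0$.

The map $u\mapsto\chi_u\otimes\chi_u$ is continuous in the Hilbert–Schmidt norm and has norm $v$. Since $\int_0^1du/(v\log^2v)<\infty$, we have in that norm, as $\epsilon\to0$:

$$
\Gamma_\epsilon\to\Gamma_0=4m\tau\sum_{j=1}^{m-1}\chi_{j/m}\otimes\chi_{j/m}.
$$

The same maximization, now over step functions, identifies $\Pi+\varphi_t(\Gamma_0)$. It runs a walk on the $m$ cells $((j-1)/m,j/m)$, jumping to each neighboring cell at rate $1/(4\tau)$, and then picks a uniform point in the final cell.

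The function $\varphi_t$ is Lipschitz on $[0,\infty)$. Taking matrix elements between eigenbases of $\Gamma_\epsilon$ and $\Gamma_0$ gives:

$$
\|\varphi_t(\Gamma_\epsilon)-\varphi_t(\Gamma_0)\|_{\rm HS}\le\operatorname{Lip}(\varphi_t)\,\|\Gamma_\epsilon-\Gamma_0\|_{\rm HS}.
$$

So the transition kernels $\kappa_t$ converge in $L^2((0,1)^2)$. By uniform integrability, the mutual informations $I[X_0;X_t]=\iint\kappa_t\log\kappa_t$ converge as well. Consequently:

$$
I_2(\tau)\to H_m(2\tau)-H_m(\tau),
$$

where $H_m(t)$ is the entropy of the walk's cell at time $t$ given its initial cell.

Finally, let $m\to\infty$. The walk on $m$ cells is a folded copy of the walk on $\mathbb Z$, so $H_m(t)\le H(t/(2\tau))$. Fatou's lemma, applied to initial cells far from both ends, gives the matching lower limit. Hence $H_m(2\tau)-H_m(\tau)\to H(1)-H(1/2)$, which completes the proof of Theorem 3. ∎
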